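# Uncertainty Quantification Given a Finite Prediction Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted conformal prediction (WCP) returns the whole real line when a test point is poorly represented in the calibration data, and such sets count toward its coverage. We ask how reliable its finite sets are, and how often any procedure can return a finite set if those sets must attain the nominal coverage. For high-dimensional product shifts with one or several sources, we find the limiting coverage of WCP given finiteness in closed form. It depends on the distributions through one parameter, and below a critical sample size it equals $1/2$ at every nominal level. We then introduce Capped WCP, whose finite sets have coverage at least $1-\alpha$ in finite samples. A converse for arbitrary procedures shows that capping is optimal in two senses: to first order as $\alpha\to0$, uniformly over all sources and targets, and in exponential rate at every fixed level with $1/\alpha$ an integer.

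## 1 Introduction

Suppose a clinic predicts drug doses for its patients and calibrates the predictions on records from other hospitals. Some patients receive an interval of doses. Others resemble nobody in the records and receive $(-\infty,\infty)$. A physician can act only on the first kind of answer, so the relevant error rate is the one among finite intervals.

Weighted conformal prediction (Tibshirani et al., 2019) controls the error rate over both kinds together. Ying, Guo, Khamaru and Hung (2024), who extend WCP to several sources by merging and by pooling, show that the difference matters. In their Figure 1, marginal coverage stays above the nominal level as source and target separate, while coverage among finite intervals drops below it. Their theorems concern marginal coverage. This leaves two questions: how far does the coverage of the finite sets fall, and what does it cost to restore it?

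In this paper we answer both. For high-dimensional shifts, the miscoverage of WCP given finiteness converges to

$$
\mathrm{Mis}(\alpha,\theta)=\frac{\theta\,\alpha^{2\theta-1}}{\alpha^{2\theta}+(1-\alpha)^{2\theta}-2\cos(\pi\theta)\,\alpha^{\theta}(1-\alpha)^{\theta}}, \tag{1}
$$

where $\theta\in[1/2,1]$ measures the sample size against the shift (Theorem 1). The endpoints are $\mathrm{Mis}(\alpha,1)=\alpha$ and $\mathrm{Mis}(\alpha,1/2)=1/2$. We restore coverage by capping the weights and abstaining at random on test points above the cap (Theorem 2). We then compare this method with all procedures, including those that know the covariate distributions and inspect the labels before abstaining (Theorems 3 and 4).

### Related work

Plassier et al. (2024) and Bhattacharyya and Barber (2024) bound the marginal coverage of pooled calibration. Recent work on WCP gives process limits (Pournaderi, 2026a), minimax calibration rates (Isaev et al., 2026) and optimal expected length under marginal coverage (Li, 2026). Pournaderi (2026b) reports frequent infinite sets and reduces them empirically by compressing the covariates. Marginal validity bounds the miscoverage given finiteness only by $\alpha/\mathbb P(\text{finite})$, which is vacuous in the regime of Theorem 1.

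Closest in aim are Gazin et al. (2025), who control the false coverage rate among informative sets, and Jin and Ren (2025), who obtain coverage conditional on a given selection rule. Recalibrating after selection need not leave the selected sets finite. Kalai and Kanade (2021) study abstention under covariate shift when learning a hypothesis class. To our knowledge, neither the limit (1) nor the largest attainable probability of a valid finite set was known.

Several of our tools are borrowed.

- Truncated weights appear in Ionides (2008) and, for WCP, in Wang and Goel (2026), who compensate by adjusting the level. Our cap solves an equation of the type used for resampling by Fearnhead and Clifford (2003).
- The proof of Theorem 2 uses a deterministic inequality of Harrison (2012) and a replacement step like that of Bhattacharyya and Barber (2024).
- Stable limits for sums of random exponentials are developed by Ben Arous et al. (2005). The denominator of (1) is familiar from Lamperti (1958).
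- Our exponents have the form of the random-coding and list-decoding exponents in Gallager (1968). Our converse uses the choice probabilities of Luce (1959).

## 2 Problem formulation

We follow the setting of Ying et al. (2024) and work with their sufficient representation $Z=\Phi(X)$. Source $k\in[K]$ provides $n_k$ calibration pairs from $P_k\times P_{Y|Z}$, with real responses. We list all pairs as $(Z_i,Y_i)$, $i\in[n]$. The test pair $(Z_0,Y_0)$ has law $Q\times P_{Y|Z}$, and all pairs are independent. Put

$$
\mu=\sum_{k}n_kP_k,\qquad v=\frac{\mathrm dQ}{\mathrm d\mu},\qquad v_i=v(Z_i).
$$

We assume that $Q\ll\mu$ and that $v$ is known. It is the pooled likelihood ratio divided by $n$.

A subset of $\mathbb R$ is called *finite* if it has finite Lebesgue measure. The score $s(z,y)$ is a fixed real function with finite sublevel sets in $y$, such as an absolute residual. Write $S_i=s(Z_i,Y_i)$. The Pooled WCP set is

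$$
\mathcal C^{\mathrm P}=\Big\{y:\ v_0+\sum_{i=1}^nv_i\mathbf 1\{S_i\ge s(Z_0,y)\}>\alpha\sum_{i=0}^nv_i\Big\}.
$$

It is finite if $v_0\le\alpha\sum_{i=0}^nv_i$ and equals $\mathbb R$ otherwise. For $K=1$ it is ordinary WCP.

### Validity of the finite sets

A *procedure* is any jointly measurable, possibly randomized rule that maps the calibration data and $Z_0$ to a set $\mathcal C$. It may use $Q$, the $P_k$ and the source of each observation.

**Definition 1.** A procedure is *valid when finite* at level $\alpha$ if, for every $P_{Y|Z}$,

$$
\mathbb P(Y_0\notin\mathcal C,\ \mathcal C\text{ finite})\le\alpha\,\mathbb P(\mathcal C\text{ finite}).
$$

The *optimal probability of a finite set* is $\pi^\star(\alpha)=\sup_{\mathcal C}\inf_{P_{Y|Z}}\mathbb P(\mathcal C\text{ finite})$, with the supremum over all such procedures.

**Example on product shifts.** Let $Q=q^{\otimes d}$ and $P_k=p_k^{\otimes d}$, with $K$ fixed and $d\to\infty$. Assume the following.

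- **(P1)** Each $p_k$ is equivalent to $q$, and the law of $\log(\mathrm dq/\mathrm dp_k)$ is non-lattice, that is, not carried by any set $a+h\mathbb Z$.
- **(P2)** $\log n_k=r_kd+o(\sqrt d)$, with $0\le r_k<\mathrm{KL}(q\|p_k)$.

Condition (P2) says that each source is smaller than the sample size required for importance sampling (Chatterjee and Diaconis, 2018). Constant sample sizes are allowed. For $\theta\in(0,1)$ define

$$
\psi_k(\theta)=\log\int q^\theta p_k^{1-\theta},\qquad R_k(\theta)=\theta\psi_k'(\theta)-\psi_k(\theta),\qquad f_k(\theta)=\frac{1-\theta}{\theta}\big(D_\theta(q\|p_k)-r_k\big),
$$

where $D_\theta(q\|p_k)=\psi_k(\theta)/(\theta-1)$ is the Rényi divergence. The function $R_k$ increases strictly from $0$ to $\mathrm{KL}(q\|p_k)$, so $R_k(\theta_k)=r_k$ defines $\theta_k\in[0,1)$. Since $f_k'(\theta)=(r_k-R_k(\theta))/\theta^2$, for $t\in(0,1)$ we have

$$
\mathcal E_k(t):=\max_{t\le\theta<1}f_k(\theta)=f_k(\theta_k\vee t).
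$$

Finally, let $\mathcal E(t)=\min_k\mathcal E_k(t)$.

## 3 Finite prediction sets with multiple sources

We first analyze the existing methods, then modify them, and lastly show that the modification is optimal. All proofs are in the appendix.

### 3.1 Pooled and merged weighted conformal prediction

**Theorem 1.** *Assume (P1) and (P2). Suppose that $P_{Y|Z}$ and $s$ do not change with $d$ and depend on $z$ only through its first $d_0$ coordinates, and that $S_0$ has no atoms. Suppose also that $\mathcal E_1(1/2)<\mathcal E_k(1/2)$ for all $k\ne1$, and that $\theta_1\neq1/2$. Then, for every $\alpha\in(0,1)$,*

$$
\frac1d\log\mathbb P(\mathcal C^{\mathrm P}\text{ finite})\to-\mathcal E(1/2),\qquad
\mathbb P\big(Y_0\notin\mathcal C^{\mathrm P}\,\big|\,\mathcal C^{\mathrm P}\text{ finite}\big)\to\mathrm{Mis}\big(\alpha,\theta_1\vee\tfrac12\big).
$$

*For Merged WCP with $\gamma=(K-1)/K$, which intersects the $K$ single-source sets at level $\alpha/K$, the same holds with $\alpha/K$ in place of $\alpha$.*

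The limit does not depend on the score or on $P_{Y|Z}$. It applies even when the scores are independent of $Z$, in which case unweighted conformal prediction is valid.

There are two phases. If $\theta_1>1/2$, the miscoverage behaves like $\theta_1\alpha^{2\theta_1-1}$ for small $\alpha$, so its ratio to $\alpha$ is unbounded. If $\theta_1<1/2$, a finite set is almost always caused by one exceptionally heavy calibration point. That point's score becomes the threshold, and the test score exceeds it half of the time.

### 3.2 Capped weighted conformal prediction

Given a cap $c\ge0$, put $u_i=\min(v_i,c)$ and draw an independent $U\sim\mathrm{Unif}(0,1)$. Define

$$
\mathcal C^{\mathrm{cap}}=
\begin{cases}
\big\{y:\ u_0+\sum_{i=1}^nu_i\mathbf 1\{S_i\ge s(Z_0,y)\}>c\big\}&\text{if }Uv_0\le c,\\
\mathbb R&\text{otherwise.}
\end{cases}
$$

Because $u_0\le c$, the first set lies in $\{y:s(Z_0,y)\le\max_{i\ge1}S_i\}$ and is finite. To choose the cap, let

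$$
M(c)=\int\min(v,c)\,\mathrm d\mu=\mathbb E_Q\min(1,c/v),\qquad
\bar\pi(\alpha)=\max\{x\in[0,1]:x\le M(\alpha x)\}.
$$

The *population cap* and the *sample cap* are

$$
\bar c=\alpha\bar\pi(\alpha),\qquad \hat c=\max\Big\{c\ge0:\ c\le\alpha\sum_{i=0}^n\min(v_i,c)\Big\}.
$$

By continuity, and since $M\le1$, the inequalities defining $\bar\pi$ and $\hat c$ are equalities at the maximum.

**Theorem 2.**

*(a) For arbitrary sources and sample sizes, Capped WCP with cap $\bar c$ is valid when finite. It is finite with probability exactly $\bar\pi(\alpha)$.*

*(b) If the calibration pairs are i.i.d., Capped WCP with cap $\hat c$ is valid when finite. For every $\varepsilon\in(0,1)$, it is finite with probability at least $(1-e^{-\varepsilon^2/(2\alpha)})\,\bar\pi((1-\varepsilon)\alpha)$.*

Both versions also have marginal coverage at least $1-\alpha$, since their only other output is $\mathbb R$. Part (b) covers a single source, and also data pooled under the hierarchical model of Ying et al. (2024) with the true mixture ratio.

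**Remark 1.** The population cap requires the law of $v$ under $Q$. The sample cap requires only the likelihood ratio up to a constant, as WCP does. If none of the $n+1$ normalized weights exceeds $\alpha$, then $\hat c=\alpha\sum_{i=0}^nv_i$ and $\mathcal C^{\mathrm{cap}}=\mathcal C^{\mathrm P}$.

### 3.3 Optimality

Both optimality results rest on the following converse, which involves only the covariates.

**Proposition 1.** *Let $\lambda$ be a finite, nonnegative, measurable function of $z$. Put $\lambda_i=\lambda(Z_i)$, $\Lambda=\sum_{i=1}^n\lambda_i$ and $\rho=\lambda_0/(\lambda_0+\Lambda)$, with $\rho=0$ if $\lambda_0=0$. Then, for every $t\in(\alpha,1]$,*

$$
(1-\alpha/t)\,\pi^\star(\alpha)\le\mathbb P(\rho<t).
$$

The proof constructs responses for which the test label escapes any finite set with probability about $\rho$. The calibration labels reveal almost nothing about whether this happens. Taking $\lambda$ to be an indicator gives the first result.

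**Theorem 3.** *For arbitrary sources, target and sample sizes, and $\alpha\le\varepsilon\le1/9$,*

$$
\bar\pi(\alpha)\le\pi^\star(\alpha)\le\max\Big\{(1+6\varepsilon)\,\bar\pi\big((1+6\varepsilon)\alpha\big),\ \varepsilon^{-1}e^{-\varepsilon^2/\alpha}\Big\}.
$$

Note that $\bar\pi(\alpha)$ is the largest solution of

$$
x=\int\min\Big(\mathrm dQ,\ x\sum_k\alpha n_k\,\mathrm dP_k\Big),
$$

so inflating $\alpha$ is equivalent to inflating every $n_k$. Take $\varepsilon=\alpha^{1/3}$ and let $\alpha\to0$. With $1+o(1)$ times as many samples, Capped WCP is then finite at least $1-o(1)$ times as often as any valid procedure can guarantee. This holds uniformly over all problems with $\pi^\star(\alpha)>\alpha^{-1/3}\exp(-\alpha^{-1/3})$.

A logarithmic $\lambda$ handles smaller probabilities at a fixed level.

**Theorem 4.**

*(a) For arbitrary sources and target, let $\vartheta_1,\dots,\vartheta_K\in(\alpha,1)$ and $\vartheta=\min_k\vartheta_k$. Then*

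$$
\pi^\star(\alpha)\le\frac{Ke^K\vartheta}{\vartheta-\alpha}\,\max_k\Big(n_ke^{-D_{\vartheta_k}(Q\|P_k)}\Big)^{(1-\vartheta_k)/\vartheta_k}.
$$

*(b) Assume (P1) and (P2), let $m=\lceil1/\alpha\rceil$, and suppose that every $n_k\ge m-1$. Then*

$$
-\mathcal E(1/m)\le\liminf_{d\to\infty}\frac{\log\pi^\star(\alpha)}d\le\limsup_{d\to\infty}\frac{\log\pi^\star(\alpha)}d\le-\mathcal E(\alpha).
$$

*The lower bound is achieved by the sample cap applied to one source. In particular, if $1/\alpha$ is an integer, the optimal exponent is exactly $\mathcal E(\alpha)$.*

This gives the cost of validity in each phase of Theorem 1, for $\alpha<1/2$. If $\theta_1>1/2$, then $\mathcal E(1/m)=\mathcal E(1/2)$, and the coverage can be restored at no exponential cost. If $\theta_1<1/2$, then $\mathcal E(\alpha)>\mathcal E(1/2)$. In that phase WCP is finite exponentially more often than any valid procedure can guarantee.

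## 4 Numerical illustration

The numbers in this section are evaluations of the formulas above, not simulations.

### 4.1 Gaussian shift

Take one source with $p_1=\mathcal N(0,1)$ and $q=\mathcal N(\delta,1)$, and write $\mathrm{KL}=\delta^2/2$. Then $\theta_1=\sqrt{r_1/\mathrm{KL}}$, so the transition occurs at $r_1=\mathrm{KL}/4$.

**Table 1.** Limits at nominal coverage 90%.

| $r_1/\mathrm{KL}$ | 0.81 | 0.64 | 0.49 | 0.36 | 0.16 | 0.04 | 0 |
|---|---|---|---|---|---|---|---|
| WCP coverage given finiteness | 86.6% | 81.8% | 75.1% | 65.3% | 50% | 50% | 50% |
| WCP exponent $\mathcal E(1/2)/\mathrm{KL}$ | 0.01 | 0.04 | 0.09 | 0.16 | 0.34 | 0.46 | 0.50 |
| Optimal valid exponent $\mathcal E(0.1)/\mathrm{KL}$ | 0.01 | 0.04 | 0.09 | 0.16 | 0.36 | 0.64 | 0.90 |

### 4.2 Two disjoint sources

Capping can also make finite sets more frequent. Let $P_1$ and $P_2$ have disjoint supports, with $Q=(P_1+P_2)/2$, $n_1=20$, $n_2=5$ and $\alpha=0.05$. Then $v$ equals $1/40$ on the first support and $1/10$ on the second. Pooled WCP is finite only on the first, so with probability $1/2$. The population cap is $\bar c=1/30$, and Capped WCP is finite with probability $2/3$.

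## 5 Conclusion and future work

The finite sets of WCP can undercover by an explicit and large amount. Capping the weights removes the defect, and it retains finite sets at the optimal rate in the two regimes of Theorems 3 and 4.

Some cases remain open. Theorem 1 excludes $\theta_1=1/2$ and ties between the best sources, and it does not treat majority voting. The upper bound of Theorem 3 is informative only for small $\alpha$. The bounds of Theorem 4(b) can differ when $1/\alpha$ is not an integer and some $\theta_k<\alpha$. It would also be useful to allow estimated likelihood ratios, and to replace finiteness by a prescribed bound on length.

# Appendix

## A Proof of Theorem 1

Put $\beta=\alpha/(1-\alpha)$, $V=\sum_{i\ge1}v_i$, $A=\sum_{i\ge1}v_i\mathbf 1\{S_i\ge S_0\}$ and $B=V-A$. The events that $\mathcal C^{\mathrm P}$ is finite and that it misses $Y_0$ are

$$
\mathrm{Fin}=\{v_0\le\beta V\},\qquad \mathrm{Err}=\{v_0+A\le\beta B\}\subseteq\mathrm{Fin}. \tag{2}
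$$

Constants $C$ do not depend on $d$.

**Lemma 1.** *Let $\eta_1,\eta_2,\dots$ be i.i.d. and non-lattice with finite variance $\sigma^2$, and let $L_d=\sum_{j\le d}\eta_j$. Let $G$ be an event such that $(\mathbf 1_G,\eta_1,\dots,\eta_{d_0})$ is independent of $(\eta_j)_{j>d_0}$. If $\kappa>0$ and $x_d=d\,\mathbb E\eta_1+o(\sqrt d)$, then*

$$
\sigma\sqrt{2\pi d}\;\mathbb E\big[e^{-\kappa(L_d-x_d)};\ L_d\ge x_d,\ G\big]\to\mathbb P(G)/\kappa,
$$

*and likewise with $L_d>x_d$. The left side is bounded uniformly over $d$ and over all real $x_d$.*

*Proof.* Let $\varphi$ be the standard normal density. Stone (1965) shows that, for each $h>0$,

$$
\sup_x\big|\sigma\sqrt d\,\mathbb P(L_d-d\,\mathbb E\eta_1\in[x,x+h))-h\varphi\big(x/(\sigma\sqrt d)\big)\big|\to0 .
$$

Summing over unit intervals gives the uniform bound. Summing over intervals of length $h$ and then letting $h\to0$ gives the limit when $G$ is certain. In general, condition on $(\mathbf 1_G,\eta_1,\dots,\eta_{d_0})$ and use dominated convergence. ∎

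In the first two steps $K=1$, and we drop the source index except in $\theta_1$. Let $w=\mathrm dQ/\mathrm dP=nv$, $w_i=w(Z_i)$ and $W=\sum_{i\ge1}w_i$. Define $\mathrm dP_\theta=w^\theta e^{-d\psi(\theta)}\mathrm dP$, keeping the same $P_{Y|Z}$. Under $P_\theta$, the variable $\log w$ is a sum of $d$ i.i.d. non-lattice terms with mean $\psi'(\theta)$ and variance $\sigma^2=\psi''(\theta)$. The laws of the score under $P$, $Q$ and $P_\theta$ are equivalent, atomless and independent of $d$.

### Step 1: one source with $\theta_1>1/2$

Let $\theta=\theta_1$ and $\tau=1-\theta<\theta$. Applying a distribution function to the score preserves all comparisons almost surely, so we may assume that $S$ is uniform on $[0,1]$ under $P_\theta$. Define $b$ and $g$ by

$$
b^\theta=\frac{ne^{d\psi(\theta)}}{\theta\sigma\sqrt{2\pi d}},\qquad g=\frac{e^{d\psi(\theta)}b^{\tau}}{\tau\sigma\sqrt{2\pi d}} .
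$$

Since $R(\theta)=r$, we have $\log b=d\psi'(\theta)+o(\sqrt d)$ and $g=e^{-df(\theta)+o(d)}$. Change measure to $P_\theta$, and apply Lemma 1 to $\log w$ with $\kappa=\theta$ and to $-\log w$ with $\kappa=\tau$. For each $t>0$ and interval $I\subseteq[0,1]$, this gives

$$
nP(w>bt,\,S\in I)\to t^{-\theta}|I|,\qquad g^{-1}Q(w\le bt,\,S\in I)\to t^{\tau}|I|. \tag{3}
$$

The left sides are at most $Ct^{-\theta}$ and $Ct^\tau$ for all $t>0$.

**The stable limit.** By (3) and dominated convergence, for $\zeta>0$,

$$
n\mathbb E_P\big[1-e^{-\zeta w/b};\,S\in I\big]=\int_0^\infty\zeta e^{-\zeta t}\,nP(w>bt,S\in I)\,\mathrm dt\to\Gamma(1-\theta)\zeta^\theta|I|.
$$

Hence the joint Laplace transform of the sums of $w_i/b$ over $\{S_i<x\}$ and over $\{S_i\ge x\}$ converges to $\exp\{-\Gamma(1-\theta)(x\zeta_1^\theta+(1-x)\zeta_2^\theta)\}$. It follows that

$$
X_d(x)=\frac1b\sum_{i=1}^nw_i\big(\beta\mathbf 1\{S_i<x\}-\mathbf 1\{S_i\ge x\}\big)
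$$

converges in law to a stable variable $X(x)$. With $\omega=e^{\mathrm i\pi\theta/2}$, its characteristic function for $\zeta>0$ is

$$
\mathbb Ee^{\mathrm i\zeta X(x)}=\exp\{-\Gamma(1-\theta)\zeta^\theta z_x\},\qquad z_x=x\beta^\theta\bar\omega+(1-x)\omega .
$$

Moreover,

$$
\mathbb P(W>bt)\le nP(w>bt)+\frac{n\mathbb E_P[w;\,w\le bt]}{bt}\le Ct^{-\theta}.
$$

Since $\tau<\theta$, the variables $(W/b)^\tau$ are uniformly integrable.

By (2), almost surely $\mathrm{Err}=\{w_0\le bX_d(S_0)\}$ and $\mathrm{Fin}=\{w_0\le bX_d(1)\}$. The second limit in (3) is locally uniform in $t$, by monotonicity. The test pair is independent of $X_d$, so for fixed $x$ and $I$,

$$
g^{-1}\mathbb P(w_0\le bX_d(x),\,S_0\in I)\to|I|\,\mathbb EX(x)_+^\tau .
$$

The function $X_d$ is nondecreasing. Partition $[0,1]$ into intervals, bound $X_d(S_0)$ by its values at the endpoints, and refine the partition. This gives

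$$
\frac{\mathbb P(\mathrm{Err})}g\to\int_0^1\mathbb EX(x)_+^\tau\,\mathrm dx,\qquad\frac{\mathbb P(\mathrm{Fin})}g\to\mathbb EX(1)^\tau. \tag{4}
$$

**Evaluating the limit.** For $\operatorname{Re}z\ge0$ and $0<a<1$, with principal branches,

$$
\int_0^\infty(1-e^{-\zeta z})\zeta^{-1-a}\,\mathrm d\zeta=a^{-1}\Gamma(1-a)z^a .
$$

Use this with $z=-\mathrm iX(x)$ and $a=\tau$, and take expectations. Fubini's theorem applies because $\mathbb E|X(x)|^\tau<\infty$. After the substitution $\zeta'=\zeta^\theta$, use the identity again with $a=\tau/\theta$. We obtain

$$
\mathbb E(-\mathrm iX(x))^\tau=c_\theta\,z_x^{1/\theta-1},
$$

where $c_\theta>0$ depends only on $\theta$. At $x=1$ this reads $\mathbb EX(1)^\tau=c_\theta\beta^\tau$.

The segment from $z_0$ to $z_1$ lies in the right half-plane, with $z_0^{1/\theta}=\mathrm i$ and $z_1^{1/\theta}=-\mathrm i\beta$. Therefore

$$
\int_0^1z_x^{1/\theta-1}\mathrm dx=\frac{\mathrm i\theta(1+\beta)}{\omega-\beta^\theta\bar\omega}=\frac{\theta(1+\beta)}{\Delta}\big(\mathrm i\bar\omega-\mathrm i\beta^\theta\omega\big),\qquad\Delta=1-2\beta^\theta\cos\pi\theta+\beta^{2\theta}.
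$$

For real $y$ we have $(-\mathrm iy)^\tau=-\mathrm i\omega\,y_+^\tau+\mathrm i\bar\omega\,y_-^\tau$. The numbers $\omega$ and $\bar\omega$ are linearly independent over $\mathbb R$, so comparing coefficients gives

$$
\int_0^1\mathbb EX(x)_+^\tau\,\mathrm dx=c_\theta\,\theta(1+\beta)\beta^\theta/\Delta .
$$

The ratio of the limits in (4) is thus $\theta(1+\beta)\beta^{2\theta-1}/\Delta=\mathrm{Mis}(\alpha,\theta)$.

### Step 2: one source with $\theta_1<1/2$

Change the laws of both $Z_0$ and $Z_1$ to $P_{1/2}$. The original joint law has density $e^{2d\psi(1/2)}(w_0/w_1)^{1/2}$ with respect to the new one. Under the new law, $\log(w_1/w_0)$ is a centered non-lattice sum, and $\{S_1<S_0\}$ has probability $1/2$. Lemma 1 with $\kappa=1/2$ gives, for fixed $t>0$,

$$
\frac{n\,\mathbb P(w_0\le tw_1)}g\to\sqrt t,\qquad\frac{n\,\mathbb P(w_0\le tw_1,\,S_1<S_0)}g\to\frac{\sqrt t}2, \tag{5}
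$$

where now $g=ne^{2d\psi(1/2)}/\sqrt{\pi d\,\psi''(1/2)}=e^{-df(1/2)+o(d)}$.

**Only one calibration weight matters.** Fix $\theta\in(\theta_1\vee\frac13,\frac12)$. Put $b^\theta=ne^{d\psi(\theta)}$ and $g'=e^{d\psi(\theta)}b^{1-\theta}=e^{-df(\theta)+o(d)}$. Since $f$ decreases strictly on $(\theta_1,1)$, we have $g'=o(g)$.

Let $W^\circ=W-\max_{i\ge1}w_i$. Then $(W^\circ)^2\le\sum_iw_i(W-w_i)=\sum_{i\ne j}w_iw_j$. Subadditivity of $x\mapsto x^\theta$ yields $\mathbb E(W^\circ)^{2\theta}\le b^{2\theta}$ and $\mathbb EW^\theta\le b^\theta$. Also $\mathbb Ew_0^{\theta-1}=e^{d\psi(\theta)}$, $1-\theta\le2\theta$ and $0<1-2\theta\le\theta$. For fixed $\varepsilon,t>0$, the inequalities of Markov and Jensen give

$$
\mathbb P(W^\circ\ge\varepsilon w_0)\le C\,\mathbb E(W^\circ/w_0)^{1-\theta}\le Cg', \tag{6}
$$

$$
n\,\mathbb P(w_0\le tw_1,\ W-w_1\ge\varepsilon w_0)\le Cn\,\mathbb E\big[w_0^{\theta-1}w_1^\theta(W-w_1)^{1-2\theta}\big]\le Cg'. \tag{7}
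$$

Take $\varepsilon<1/\beta$. On $\{W^\circ<\varepsilon w_0\}$, the event $\mathrm{Err}$ forces the heaviest calibration point $i$ to satisfy $S_i<S_0$ and $w_0\le\beta w_i/(1-\beta\varepsilon)$. Conversely, the events

$$
\{w_0\le\beta w_i/(1+\varepsilon),\ S_i<S_0,\ W-w_i<\varepsilon w_0\},\qquad i\in[n],
$$

are disjoint and contained in $\mathrm{Err}$. The same statements hold for $\mathrm{Fin}$ with the score condition removed. Combine (5)–(7) and let $\varepsilon\to0$ to get

$$
\mathbb P(\mathrm{Err})/g\to\sqrt\beta/2,\qquad\mathbb P(\mathrm{Fin})/g\to\sqrt\beta. \tag{8}
$$

The ratio is $1/2=\mathrm{Mis}(\alpha,1/2)$.

### Step 3: several sources

Let $v^{(k)}=n_k^{-1}\mathrm dQ/\mathrm dP_k$, so that $1/v=\sum_k1/v^{(k)}$. Put $\vartheta_k=\theta_k\vee\frac12$ and define $a_k$ by

$$
a_k^{\vartheta_k}=n_k\mathbb E_{P_k}(v^{(k)})^{\vartheta_k}=\mathbb E_Q(v^{(k)})^{\vartheta_k-1}.
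$$

Then $a_k=e^{-d\mathcal E_k(1/2)+o(d)}$. Fix a small $\varepsilon>0$, and let $\Omega_k=\{\varepsilon v^{(k)}\le v^{(1)}\}$ for $k\ge2$. With $\mathcal I_k$ the indices of source $k$, set

$$
T_1=\sum_{i\in\mathcal I_1}v^{(1)}(Z_i),\qquad T_k=\sum_{i\in\mathcal I_k}v^{(k)}(Z_i)+\sum_{i\in\mathcal I_1}v^{(1)}(Z_i)\mathbf 1\{Z_i\in\Omega_k\}\quad(k\ge2).
$$

Subadditivity gives $\mathbb ET_k^{\vartheta_k}\le Ca_k^{\vartheta_k}$ for all $k$. Indeed, the second sum contributes at most $\mathbb E_Q[(v^{(1)})^{\vartheta_k-1};\Omega_k]\le\varepsilon^{\vartheta_k-1}a_k^{\vartheta_k}$. Since $1-\vartheta_j\le\vartheta_k$, for fixed $t$ we obtain

$$
\mathbb P\big(v^{(j)}(Z_0)\le tT_k\big)\le Ca_j^{\vartheta_j}a_k^{1-\vartheta_j}. \tag{9}
$$

Unless $j=k=1$, this is exponentially smaller than $a_1$. It is therefore $o(g)$, where $g$ is the normalization of source 1 from Step 1 or 2.

Take $t=K^2\max(1,2\beta)/\varepsilon$ and discard the events in (9) with $(j,k)\ne(1,1)$. Let primes denote the quantities in (2) computed from source 1 alone. There are two cases.

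*Case 1: $Z_0\in\Omega_j$ for some $j\ge2$.* Then $v^{(l)}(Z_0)>\varepsilon t\max_kT_k$ for every $l$. We have $v\ge\min_lv^{(l)}/K$ and $V\le\sum_kT_k$, so $v_0>2\beta V$ and $v_0'>2\beta V'$. Neither set is finite, even if $\beta$ is doubled.

*Case 2: $Z_0$ lies in no $\Omega_j$.* Outside these sets, $v^{(1)}/(1+K\varepsilon)\le v\le v^{(1)}$. Moreover, $T:=\sum_{k\ge2}T_k\le\varepsilon v_0'$, and

$$
(A'-T)/(1+K\varepsilon)\le A\le A'+T,
$$

with the same bounds for $B$ and $V$.

Thus, outside an event of probability $o(g)$, each pooled event in (2) lies between the corresponding source-1 events with $\beta$ replaced by $\beta(1\pm O(\varepsilon))$. The limits in (4) and (8) are continuous in $\beta$, and $g$ does not depend on $\beta$. Letting $\varepsilon\to0$ proves the claim for Pooled WCP.

The merged set is finite, or misses $Y_0$, exactly when one of its $K$ constituents does. By (9) with $j=k$, sources $k\ge2$ contribute $o(g)$ to either probability. Steps 1 and 2 at level $\alpha/K$ finish the proof. ∎

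## B Proof of Theorem 2

For any finite family of weights $u_i\ge0$ and scores $S_i$,

$$
\sum_iu_i\mathbf 1\Big\{\sum_ju_j\mathbf 1\{S_j\ge S_i\}\le c\Big\}\le c. \tag{10}
$$

To see this, consider the smallest score whose indicator is nonzero. Its inner sum dominates the left side.

**Part (a).** Let $c=\bar c$ and $u=\min(v,c)$. The law of $Z_0$ restricted to $\{Uv_0\le c\}$ is $u\,\mathrm d\mu$, whose mass is $M(c)=\bar\pi(\alpha)$. Let $(Z_i',S_i')$ be an independent copy of $(Z_i,S_i)$. Since $\mu$ is the sum of the laws of $Z_1,\dots,Z_n$,

$$
\mathbb P(Y_0\notin\mathcal C^{\mathrm{cap}})=\sum_{i=1}^n\mathbb E\Big[u(Z_i')\,\mathbf 1\Big\{u(Z_i')+\sum_{j=1}^nu_j\mathbf 1\{S_j\ge S_i'\}\le c\Big\}\Big].
$$

Deleting the term $j=i$ can only increase the $i$th summand. After this deletion, we may replace the copy by $(Z_i,S_i)$ without changing the expectation. By (10), the result is at most $c=\alpha\bar\pi(\alpha)$.

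**Part (b).** Let $P=\mu/n$, and let $\tilde{\mathbb E}$ denote expectation when all $n+1$ pairs are i.i.d. from $P\times P_{Y|Z}$. The true law has density $nv_0$ with respect to this one. The cap $\hat c$ is symmetric in the $n+1$ pairs, so

$$
\mathbb P(\mathcal C^{\mathrm{cap}}\text{ finite})=n\tilde{\mathbb E}u_0=\frac n{n+1}\tilde{\mathbb E}\sum_{i=0}^nu_i=\frac n{n+1}\cdot\frac{\tilde{\mathbb E}\hat c}\alpha .
$$

The same symmetrization and (10) give $\mathbb P(Y_0\notin\mathcal C^{\mathrm{cap}})\le\frac n{n+1}\tilde{\mathbb E}\hat c$, which proves validity.

For the last claim, let $c$ be the population cap at level $(1-\varepsilon)\alpha$. We may assume $c>0$. The sum $\sum_{i\ge1}\min(v_i,c)/c$ has independent terms in $[0,1]$ and mean $1/((1-\varepsilon)\alpha)$. By Chernoff's bound, it is at least $1/\alpha$ with probability at least $1-e^{-\varepsilon^2/(2\alpha)}$, and then $\hat c\ge c$. The event $\{Uv_0\le c\}$ is independent of this sum and has probability $\bar\pi((1-\varepsilon)\alpha)$. ∎

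## C Proof of Proposition 1

Fix a procedure that is valid when finite, and let $\pi_0=\inf_{P_{Y|Z}}\mathbb P(\mathcal C\text{ finite})$. Fix $h,\eta>0$ and an integer $N$. For $\mathbf y\in\mathbb R^n$, write $\mathcal C(\mathbf y)$ for the random set obtained when the calibration labels are $\mathbf y$.

**Label values.** Put $y_0=0$, and choose $y_1,\dots,y_N$ in turn so that

$$
\mathbb P\big(\exists\,\mathbf y\in\{y_0,\dots,y_{\ell-1}\}^n:\ \mathcal C(\mathbf y)\text{ is finite and contains }y_\ell\big)\le\eta/N. \tag{11}
$$

This is possible because the union $H$ of the finite sets among these $\mathcal C(\mathbf y)$ has finite Lebesgue measure. By dominated convergence, $x^{-1}\int_0^x\mathbb P(y\in H)\,\mathrm dy\to0$ as $x\to\infty$.

**Conditional laws.** Given the covariates, draw independent $G_0,\dots,G_n$ with

$$
\mathbb P(G_i\ge k\mid Z_i)=e^{-h\lambda_ik},\qquad k=0,1,\dots,
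$$

so that $G_i=\infty$ when $\lambda_i=0$. For each $j\in[N]$, the rule $Y_i=y_{(j-G_i)_+}$ defines a law $P_{Y|Z}$ shared by all observations. Use this rule with $j=J$, where $J$ is independent and uniform on $[N]$. Let $F$ be the event that $\mathcal C$ is finite. Averaging over $J$ gives

$$
\mathbb P(F)\ge\pi_0,\qquad\mathbb P(F,\,Y_0\notin\mathcal C)\le\alpha\mathbb P(F).
$$

Let $G_*=\min_{i\ge1}G_i$. If $G_0<\min(G_*,J)$, the index of the test label exceeds the index of every calibration label. Hence (11) gives

$$
\mathbb P(F,\,G_0<G_*)\le\alpha\mathbb P(F)+\eta+\mathbb P(J\le G_0<\infty). \tag{12}
$$

**The labels hide $G_*$.** Condition on the covariates and suppose $\Lambda>0$. Adding $k$ to every calibration variable $G_i$ multiplies their joint mass function by $e^{-h\Lambda k}$. Therefore $(G_i-G_*)_{i\ge1}$ is conditionally independent of $(G_0,G_*)$.

Let $J'\in[N]$ be congruent to $J-G_*$ modulo $N$. It is uniform and independent of the covariates, the $G_i$ and the procedure's randomization. Let $F'$ be the event that the procedure is finite on the labels $y_{(J'-G_i+G_*)_+}$. These are the actual labels unless $J\le G_*$. If $\Lambda=0$, all calibration labels equal $y_0$, and we put $F'=F$.

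Given the covariates, $F'$ is independent of $(G_0,G_*)$. Thus $\mathbb P(F',\,G_0<G_*)=\mathbb E[\mathbf 1_{F'}\rho_h]$, where

$$
\rho_h=\mathbb P(G_0<G_*\mid Z_0,\dots,Z_n)=\frac{(1-e^{-h\lambda_0})e^{-h\Lambda}}{1-e^{-h(\lambda_0+\Lambda)}},
$$

with $\rho_h=0$ if $\lambda_0=0$. Note that $\rho_h\to\rho$ as $h\to0$. Together with (12), this yields $\mathbb E[\mathbf 1_F\rho]\le\alpha\mathbb P(F)+\delta$, where

$$
\delta=\eta+\mathbb E|\rho_h-\rho|+\mathbb P(J\le G_0<\infty)+2\,\mathbb P(J\le G_*<\infty).
$$

On the other hand, $\mathbb E[\mathbf 1_F\rho]\ge t\,(\mathbb P(F)-\mathbb P(\rho<t))$. Hence

$$
(t-\alpha)\pi_0\le(t-\alpha)\mathbb P(F)\le t\,\mathbb P(\rho<t)+\delta .
$$

Choosing $h$ and $\eta$ small, and then $N$ large, makes $\delta$ arbitrarily small. ∎

## D Proof of Theorem 3

The lower bound is Theorem 2(a). For the upper bound, write $x=\pi^\star(\alpha)$ and assume $x>\varepsilon^{-1}e^{-\varepsilon^2/\alpha}$. Put

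$$
c=(1+\varepsilon)\alpha x,\qquad\lambda=\mathbf 1\{v>c\},\qquad\nu=\mu(v>c),\qquad k=1+(1+\varepsilon)\nu+\varepsilon/\alpha .
$$

Here $\Lambda$ is a sum of independent Bernoulli variables with total mean $\nu$. Since $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$,

$$
\mathbb P(1+\Lambda>k)\le\exp\{\nu(e^\varepsilon-1)-\varepsilon(k-1)\}\le e^{-\varepsilon^2/\alpha}\le\varepsilon x .
$$

Proposition 1 with $t=1/k$ gives $(1-\alpha k)x\le Q(v\le c)+\varepsilon x$. This inequality is trivial if $\alpha k\ge1$. Rearranging and using $\alpha\le\varepsilon$, we get

$$
(1-3\varepsilon)x\le Q(v\le c)+c\nu=M(c).
$$

Let $x'=(1-3\varepsilon)x$. For $\varepsilon\le1/9$ we have $(1+\varepsilon)/(1-3\varepsilon)\le1+6\varepsilon$, so $x'\le M((1+6\varepsilon)\alpha x')$. Therefore $x'\le\bar\pi((1+6\varepsilon)\alpha)$. The result follows from $x\le(1+6\varepsilon)x'$. ∎

## E Proof of Theorem 4

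**Part (a).** Identify $Q$ and the $P_k$ with their densities relative to $\mu$. Define $a_k$ by

$$
a_k^{\vartheta_k}=\int Q^{\vartheta_k}(n_kP_k)^{1-\vartheta_k}\,\mathrm d\mu .
$$

Then $a=\max_ka_k>0$ is the maximum in the statement. Take $\lambda=(\log(v/a))_+$. By independence and $v\le Q/(n_kP_k)$,

$$
\log\mathbb Ee^{\vartheta\Lambda}\le\int(e^{\vartheta\lambda}-1)\,\mathrm d\mu\le\sum_kn_k\mathbb E_{P_k}(v/a)^{\vartheta_k}\le\sum_k(a_k/a)^{\vartheta_k}\le K .
$$

Next, $1/v=\sum_kn_kP_k/Q$ and $1-\vartheta\ge1-\vartheta_k$. By subadditivity,

$$
\mathbb Ee^{-(1-\vartheta)\lambda_0}=\mathbb E_Q\min(1,a/v)^{1-\vartheta}\le\sum_k\mathbb E_Q(an_kP_k/Q)^{1-\vartheta_k}=\sum_ka^{1-\vartheta_k}a_k^{\vartheta_k}\le Ka .
$$

The event $\rho<\vartheta$ implies $\vartheta\Lambda\ge(1-\vartheta)\lambda_0$. By Markov's inequality, its probability is at most $Ke^Ka$. Apply Proposition 1 with $t=\vartheta$.

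**Part (b).** For the upper bound, apply (a), let $d\to\infty$, and then let each $\vartheta_k$ decrease to $\theta_k\vee\alpha$.

For the lower bound, use the sample cap on source $k$ alone. Put $\theta=\theta_k\vee(1/m)$, drop the source index, and let $b=e^{d\psi'(\theta)}$. With $w=\mathrm dQ/\mathrm dP$, a change of measure to $P_\theta$ and Lemma 1 give

$$
Q(w\le b)=e^{d[\psi(\theta)+(1-\theta)\psi'(\theta)]+o(d)},\qquad P(w\ge b)=e^{-dR(\theta)+o(d)} .
$$

Suppose that $w_0\le b$ and that at least $m-1$ calibration weights $w_i$ are at least $b$. Then $\alpha\sum_{i=0}^n\min(v_i,v_0)\ge\alpha mv_0\ge v_0$. Hence $\hat c\ge v_0$, and the set is finite.

Split the sample into $m-1$ blocks of size at least $\lfloor n/(m-1)\rfloor$. The probability that every block contains a weight at least $b$ is bounded below by a constant times $\min\{1,nP(w\ge b)\}^{m-1}$. Since $R(\theta)\ge r$,

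$$
\begin{aligned}
\liminf_{d\to\infty}\frac1d\log\mathbb P(\mathcal C^{\mathrm{cap}}\text{ finite})&\ge\psi(\theta)+(1-\theta)\psi'(\theta)-(m-1)(R(\theta)-r)\\
&=-f(\theta)+\Big(\frac1\theta-m\Big)(R(\theta)-r).
\end{aligned}
$$

The last product vanishes, because either $\theta=1/m$ or $R(\theta)=r$. The bound is therefore $-\mathcal E_k(1/m)$, and we choose the best $k$. ∎
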